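# A SHORT PROOF OF THE MAX-MARGIN BIAS OF ReLU NETWORKS ON ORTHOGONALLY SEPARABLE DATA

Claude

*Autonomous unpublished manuscript*

Phuong & Lampert (2021) showed that gradient flow on orthogonally separable data drives a two-layer ReLU network towards a combination of two max-margin neurons, one for each class. We give a short, self-contained proof of their theorem. Beyond calculus, it uses only the chain rule for Clarke subdifferentials.

The proof rests on two differential inequalities. The first shows that an unbounded neuron is eventually active on exactly its own class. The second shows that its component along the max-margin direction, suitably normalised, never decreases from then on. This yields both the existence of a limiting direction and its value.

## 1 INTRODUCTION

A neural network can usually fit its training set in many ways, and a theory of its inductive bias should say which one training selects. For ReLU networks, complete answers are rare. Phuong & Lampert (2021) gave one for orthogonally separable data: after the weights are normalised, each neuron tends to a multiple of the max-margin vector of one of the two classes.

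Their proof follows the neurons through an early phase near the origin and then invokes several theorems on the late phase of training. The simplest proof known to us, due to Englert & Lazić (2022), dispenses with the analysis near the origin.[^1] It shows that the loss eventually becomes small and then applies three results:

1. the weights converge in direction (Ji & Telgarsky, 2020);
2. the limit is the direction of a KKT point of a nonconvex margin problem (Lyu & Li, 2020);
3. such KKT points have the required form (Lyu et al., 2021).

Much of the difficulty lies inside these results. The first, in particular, is proved by developing nonsmooth Kurdyka–Łojasiewicz inequalities in o-minimal structures.

In this work, we prove the theorem without any of them. Specifically, we

- show that every neuron either stays bounded or ends up active on exactly its own class,
- exhibit a monotone quantity for each unbounded neuron, which forces convergence to the max-margin direction,
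- determine the relative size of the two groups of neurons by integrating a scalar differential inequality.

Two choices keep the argument short. We never determine what the bounded neurons do, since they change the loss derivatives only by bounded factors. We also compare each neuron directly with the max-margin direction, so no separate proof of convergence is needed.

[^1]: Section 5 compares the existing proofs and gives the sources of the ideas we reuse.

## 2 SETTING AND ASSUMPTIONS

The setting is that of Phuong & Lampert (2021). The training examples are $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, and both labels occur.

**Orthogonally separable data.** The dataset is *orthogonally separable* if

$$\mathbf x_i^\top\mathbf x_k>0\ \text{ whenever } y_i=y_k,\qquad \mathbf x_i^\top\mathbf x_k\le0\ \text{ whenever } y_i\ne y_k. \tag{1}$$

The tuples of inputs with some $\mathbf x_i^\top\mathbf x_k=0$ form a Lebesgue null set. Almost every orthogonally separable dataset therefore satisfies

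$$y_iy_k\,\mathbf x_i^\top\mathbf x_k>0\qquad\text{for all } i,k\in[n]. \tag{2}$$

**Network and loss.** The parameters $\boldsymbol\theta$ consist of a matrix $\mathbf W\in\mathbb R^{p\times d}$ with rows $\mathbf w_j^\top$ and a vector $\mathbf a\in\mathbb R^p$. With $\rho(z)=\max\{z,0\}$, the network and its cross-entropy loss are

$$f_{\boldsymbol\theta}(\mathbf x)=\sum_{j=1}^p a_j\,\rho(\mathbf w_j^\top\mathbf x),\qquad \ell(\boldsymbol\theta)=\sum_{i=1}^n\log\big(1+\exp(-y_if_{\boldsymbol\theta}(\mathbf x_i))\big). \tag{3}$$

**Gradient flow training.** A trajectory is a curve $\boldsymbol\theta(t)$, $t\ge0$, that is absolutely continuous on compact intervals and satisfies

$$\dot{\boldsymbol\theta}(t)\in-\partial\ell(\boldsymbol\theta(t)), \tag{4}$$

where $\partial$ is the Clarke subdifferential. Here and below, relations involving time derivatives are meant for almost all $t$. The results apply to every trajectory.

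**Balanced initialisation.** An initialisation is *balanced* if

$$a_j(0)=s_j\|\mathbf w_j(0)\|\ne0\quad\text{with } s_j\in\{\pm1\},\qquad j\in[p]. \tag{5}$$

We call $s_j$ the *class* of neuron $j$. In the *near-zero random* balanced initialisation, $\mathbf w_j(0)=\lambda_j\boldsymbol\xi_j/\|\boldsymbol\xi_j\|$. The $\boldsymbol\xi_j$ are independent standard Gaussian vectors, $\lambda_j\in(0,\lambda]$ for a small $\lambda$, and the signs $s_j$ are chosen independently of these vectors.

Adapting a term of Englert & Lazić (2022), we call neuron $j$ *live* if $\mathbf w_j(0)^\top\mathbf x_k>0$ for some example with $y_k=s_j$.

## 3 MAIN RESULT

The max-margin vectors of the two classes are

$$\mathbf w_\pm=\arg\min_{\mathbf w}\|\mathbf w\|^2\quad\text{subject to}\quad\mathbf w^\top\mathbf x_i\ge1\ \text{ for all } i\text{ with } y_i=\pm1. \tag{6}$$

Both problems are feasible by eq. (1). The *support examples* of a class are those whose constraint is tight.

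**Theorem 1** (Phuong & Lampert, 2021). *For almost every orthogonally separable dataset in which the support examples of each class span $\mathbb R^d$, the following holds with probability at least $1-2^{-p}$ over the near-zero random balanced initialisation. There are $\mathbf u,\mathbf z\in\mathbb R^p_{\ge0}$, with $u_jz_j=0$ for all $j$, such that as $t\to\infty$,*

$$\frac{\mathbf W(t)}{\|\mathbf W(t)\|_F}\to\mathbf u\mathbf w_+^\top+\mathbf z\mathbf w_-^\top,\qquad \frac{\mathbf a(t)}{\|\mathbf a(t)\|}\to\|\mathbf w_+\|\mathbf u-\|\mathbf w_-\|\mathbf z. \tag{7}$$

We obtain it from a deterministic statement, which also gives the scale of the weights.

**Theorem 2.** *Assume eqs. (2) and (5). There are $\bar{\mathbf u},\bar{\mathbf z}\in\mathbb R^p_{\ge0}$, with $\bar u_j\bar z_j=0$ for all $j$, such that as $t\to\infty$,*

$$\frac{\mathbf W(t)}{\sqrt{\log t}}\to\bar{\mathbf u}\mathbf w_+^\top+\bar{\mathbf z}\mathbf w_-^\top,\qquad \frac{\mathbf a(t)}{\sqrt{\log t}}\to\|\mathbf w_+\|\bar{\mathbf u}-\|\mathbf w_-\|\bar{\mathbf z}. \tag{8}$$

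*If some neuron of class $+1$ is live, then $\|\bar{\mathbf u}\|^2=1/\|\mathbf w_+\|$. If some neuron of class $-1$ is live, then $\|\bar{\mathbf z}\|^2=1/\|\mathbf w_-\|$.*

### 3.1 DISCUSSION OF ASSUMPTIONS

Theorem 2 requires neither a small initialisation nor the spanning condition. Englert & Lazić (2022) already showed that these can be dropped when both classes have a live neuron. Their result also covers datasets with exactly orthogonal pairs. We exclude this null set, as Theorem 1 permits.

The independence of the signs $s_j$ is implicit in the original paper, where it enters the calculation of the probability $1-2^{-p}$. Some such condition is necessary. For $d=1$ and $y_i=\operatorname{sign}x_i$, the two limits in eq. (7) coincide. But if the signs are chosen so that $a_j(0)=-w_j(0)$ for all $j$, this relation persists for all time, by Lemma A.1.

## 4 PROOF OVERVIEW

We state three lemmas and deduce the theorems from them. The lemmas are proved in full in Appendix B. Throughout, we assume eqs. (2) and (5). Balance is preserved by training, that is, $a_j(t)=s_j\|\mathbf w_j(t)\|$ for all $t$ (Lemma A.1).

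### 4.1 UNBOUNDED NEURONS SPECIALISE

Let $\mathcal J_+$ and $\mathcal J_-$ be the sets of neurons of class $+1$ and $-1$, respectively, for which $\mathbf w_j(t)$ is unbounded on $[0,\infty)$.

Under eq. (2), any movement of a neuron raises its pre-activations on its own class and lowers those on the other class. The change is at least a fixed multiple of the distance travelled. This gives the first lemma.

**Lemma 1.** *(a) If $j\in\mathcal J_+\cup\mathcal J_-$, then $s_jy_k\,\mathbf w_j(t)^\top\mathbf x_k\to\infty$ for every $k\in[n]$. (b) If some neuron of class $+1$ is live, then $\mathcal J_+\ne\emptyset$.*

### 4.2 A MONOTONE QUANTITY FOR EACH NEURON

Let $\mathbf W_+$ be the submatrix of $\mathbf W$ with rows in $\mathcal J_+$, and write

$$\gamma=1/\|\mathbf w_+\|,\qquad\mathbf e=\gamma\mathbf w_+$$

for the maximum margin of the positive class and its direction. All we need to know about them is that

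$$\min_{i:y_i=1}\mathbf e^\top\mathbf x_i\ge\gamma,\qquad\min_{i:y_i=1}\mathbf v^\top\mathbf x_i\le\gamma\|\mathbf v\|\quad\text{for all }\mathbf v\in\mathbb R^d. \tag{9}$$

The first inequality is the feasibility of $\mathbf w_+$ in eq. (6). For the second, note that if the minimum is $m>0$, then $\mathbf v/m$ is feasible too, so $\|\mathbf v\|/m\ge\|\mathbf w_+\|$.

The first inequality bounds the growth of $\mathbf e^\top\mathbf w_j$ from below, and the second bounds the growth of $\|\mathbf W_+\|_F$ from above. The two bounds match once a suitable constant is added to $\|\mathbf W_+\|_F^2$. As a result, the ratio

$$\frac{\mathbf e^\top\mathbf w_j}{\sqrt{\|\mathbf W_+\|_F^2+\text{const}}},\qquad j\in\mathcal J_+,$$

is eventually nondecreasing, and any misalignment between $\mathbf w_j$ and $\mathbf e$ makes it grow. As it cannot exceed one, we are led to the second lemma.

**Lemma 2.** *If $\mathcal J_+\ne\emptyset$, then $\mathbf W_+/\|\mathbf W_+\|_F\to\boldsymbol\beta\mathbf e^\top$ for some unit vector $\boldsymbol\beta$ with nonnegative entries.*

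With the direction known, the same estimates give the growth of the norm.

**Lemma 3.** *If $\mathcal J_+\ne\emptyset$, then $\|\mathbf W_+\|_F^2/\log t\to1/\gamma$.*

### 4.3 PROOF OF THE THEOREMS

*Proof of Theorem 2.* Set $\bar u_j=\sqrt\gamma\,\beta_j$ for $j\in\mathcal J_+$ and $\bar u_j=0$ otherwise. By Lemmas 2 and 3,

$$\frac{\mathbf w_j(t)}{\sqrt{\log t}}\to\frac{\beta_j\mathbf e}{\sqrt\gamma}=\bar u_j\mathbf w_+\qquad\text{for } j\in\mathcal J_+.$$

If some neuron of class $+1$ is live, then $\mathcal J_+\ne\emptyset$ by Lemma 1(b), so $\|\bar{\mathbf u}\|^2=\gamma$.

Negating $\mathbf a$ and all the labels preserves the loss, maps trajectories to trajectories, and exchanges the two classes. Hence the same statements hold for $\mathcal J_-$ and $\mathbf w_-$, with a vector $\bar{\mathbf z}$ supported on $\mathcal J_-$.

All other neurons are bounded, so they vanish on division by $\sqrt{\log t}$. This proves the first limit in eq. (8). The second follows from $a_j=s_j\|\mathbf w_j\|$. $\square$

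*Proof of Theorem 1.* After discarding a null set of datasets, we may assume eq. (2). Condition on the signs $s_j$ and fix one example from each class. Each neuron initially has a positive pre-activation on the chosen example of its own class with probability $1/2$, independently of the other neurons. So with probability at least $1-2^{-p}$, some neuron is live.

In that event $\bar{\mathbf u}$ and $\bar{\mathbf z}$ are not both zero. By eq. (8), $\|\mathbf W\|_F/\sqrt{\log t}=\|\mathbf a\|/\sqrt{\log t}$ then tends to some $\kappa>0$. Eq. (7) follows with $\mathbf u=\bar{\mathbf u}/\kappa$ and $\mathbf z=\bar{\mathbf z}/\kappa$. $\square$

## 5 RELATED WORK

The proof of Phuong & Lampert (2021) starts from the early-phase analysis of Maennel et al. (2018), classifies the extremal sectors and shows that they are absorbing. It concludes with three late-phase results: alignment in linear networks (Ji & Telgarsky, 2019), directional convergence (Ji & Telgarsky, 2020), and growth rates (Lyu & Li, 2020). We keep its plan of treating the two classes as linear subnetworks and comparing their squared norms with $\log t$. Lemma 1 replaces the early phase and the sector analysis, and Lemmas 2 and 3 replace the three late-phase results.

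Wang & Pilanci (2022) gave a second proof, which combines early alignment with a convex-duality analysis of the limiting KKT point. The closest work to ours is that of Englert & Lazić (2022), described in Section 1. Their reduction to the late phase plays the role of our Lemma 1. The main saving comes afterwards, where eqs. (14) to (17) take the place of o-minimality, convergence to KKT points and the classification of those points. Min et al. (2024) bound the duration of the early phase, on which our argument is silent. Min et al. (2025) relate the limit, including the relative scale of the two classes, to neural collapse.

Several of our ingredients have precedents. Preservation of balance is standard (Du et al., 2018). The monotonicity of own-class pre-activations is in Lemma B.1 of Phuong & Lampert (2021), and one-way switching of activations is central to Min et al. (2024). Lemma 1 adds a comparison with path length. Playing a projection on the separator against the growth of the norm goes back to the perceptron bound (Novikoff, 1962). Eq. (16) is a version of the familiar fact that a soft minimum is within a constant of the minimum. Lyu & Li (2020) use a monotone smoothed margin, and they extract good times from a finite integral against the logarithm of the norm, as we do. Their quantity is a single number for the whole network and yields statements about limit points. Ours is one number per neuron, which is why it gives convergence. We have not seen the per-neuron inequality (17) in earlier work.

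## 6 CONCLUSION

We have proved the theorem of Phuong & Lampert directly from the gradient flow equations. Orthogonal separability makes the unbounded neurons specialise, and the definition of the maximum margin then supplies a bounded monotone quantity for each of them. The second step needs only a group of balanced neurons acting linearly on a fixed set of examples, with a bounded contribution from the rest of the network. It may therefore be useful for other datasets on which activation patterns stabilise.

## A BASIC LEMMA

This section records the standard form of the training dynamics. Denote the magnitude of the loss derivative at example $i$ by

$$r_i=\frac1{1+\exp(y_if_{\boldsymbol\theta}(\mathbf x_i))}\in(0,1).$$

**Lemma A.1.** *For almost all $t$ there are $\sigma_{ij}\in[0,1]$, equal to $1$ if $\mathbf w_j^\top\mathbf x_i>0$ and to $0$ if $\mathbf w_j^\top\mathbf x_i<0$, such that*

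$$\dot{\mathbf w}_j=a_j\mathbf g_j,\qquad\dot a_j=\mathbf w_j^\top\mathbf g_j,\qquad\text{where }\ \mathbf g_j=\sum_{i=1}^n\sigma_{ij}r_iy_i\mathbf x_i. \tag{10}$$

*Under eq. (5), $a_j(t)=s_j\|\mathbf w_j(t)\|\ne0$ for all $t\ge0$.*

*Proof.* The chain rule (Clarke, 1983, Theorem 2.3.9) states that for $F$ continuously differentiable and $h=(h_1,\dots,h_q)$ locally Lipschitz,

$$\partial(F\circ h)(\boldsymbol\theta)\subseteq\sum_l\frac{\partial F}{\partial h_l}(h(\boldsymbol\theta))\,\partial h_l(\boldsymbol\theta).$$

The loss is a smooth function of the quantities $a_j$ and $\rho(\mathbf w_j^\top\mathbf x_i)$. The subgradients of the latter with respect to $\mathbf w_j$ are the vectors $\sigma_{ij}\mathbf x_i$, and $\rho(\mathbf w_j^\top\mathbf x_i)=\sigma_{ij}\mathbf w_j^\top\mathbf x_i$. This gives eq. (10).

By eq. (10), $a_j\dot a_j=\mathbf w_j^\top\dot{\mathbf w}_j$, so $|a_j|=\|\mathbf w_j\|$ at all times. Hence $|\dot a_j|\le M|a_j|$ with $M=\sum_i\|\mathbf x_i\|$. Thus $a_j^2\exp(2Mt)$ is nondecreasing, so $a_j$ never vanishes and keeps its sign. $\square$

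## B PROOFS OF MAIN RESULTS

**Lemma 1.** *(a) If $j\in\mathcal J_+\cup\mathcal J_-$, then $s_jy_k\,\mathbf w_j(t)^\top\mathbf x_k\to\infty$ for every $k\in[n]$. (b) If some neuron of class $+1$ is live, then $\mathcal J_+\ne\emptyset$.*

*Proof.* Let $c=\min_{i,k}y_iy_k\mathbf x_i^\top\mathbf x_k/\|\mathbf x_i\|$, which is positive by eq. (2). For all $j$ and $k$, Lemma A.1 gives

$$\frac{d}{dt}\big(s_jy_k\mathbf w_j^\top\mathbf x_k\big)=|a_j|\sum_i\sigma_{ij}r_i\,y_iy_k\mathbf x_i^\top\mathbf x_k\ \ge\ c\,|a_j|\sum_i\sigma_{ij}r_i\|\mathbf x_i\|\ \ge\ c\,\|\dot{\mathbf w}_j\|. \tag{11}$$

An unbounded curve has infinite length, so integrating proves (a).

For (b), let $s_j=y_k=1$ and $\delta=\mathbf w_j(0)^\top\mathbf x_k>0$, and suppose that all neurons of class $+1$ are bounded. Neurons of class $-1$ have nonpositive output, so $f_{\boldsymbol\theta}(\mathbf x_k)$ is bounded above and $\inf_tr_k>0$. By eq. (11), $\mathbf w_j^\top\mathbf x_k\ge\delta$ at all times. Hence $\sigma_{kj}=1$ and $a_j\|\mathbf x_k\|\ge\delta$. Keeping only the term $i=k$ in eq. (11) gives $\frac d{dt}\mathbf w_j^\top\mathbf x_k\ge c\,\delta\inf_tr_k>0$. So $\mathbf w_j$ is unbounded, a contradiction. $\square$

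**Lemma 2.** *If $\mathcal J_+\ne\emptyset$, then $\mathbf W_+/\|\mathbf W_+\|_F\to\boldsymbol\beta\mathbf e^\top$ for some unit vector $\boldsymbol\beta$ with nonnegative entries.*

*Proof.* By Lemma 1(a), from some time $T$ on, each unbounded neuron has positive pre-activations on its own class and negative ones on the other class. From here on $t\ge T$, the index $i$ ranges over the positive examples, and $j$ ranges over $\mathcal J_+$. Define

$$A=\sum_ja_j^2=\|\mathbf W_+\|_F^2,\qquad\mathbf v=\sum_ja_j\mathbf w_j,\qquad m=\min_i\mathbf v^\top\mathbf x_i,\qquad R=\sum_ir_i.$$

Lemma 1(a) gives $A\to\infty$. By the choice of $T$, eq. (9) and balance,

$$0<m\le\gamma\|\mathbf v\|\le\gamma A. \tag{12}$$

The dynamics in eq. (10) give

$$\dot{\mathbf w}_j=a_j\sum_ir_i\mathbf x_i,\qquad\dot A=2\sum_ir_i\,\mathbf v^\top\mathbf x_i. \tag{13}$$

*Step 1: growth of $A$.* The neurons in $\mathcal J_-$ are inactive on $\mathbf x_i$. So $f_{\boldsymbol\theta}(\mathbf x_i)-\mathbf v^\top\mathbf x_i$ is the output of the bounded neurons, and its absolute value is at most a constant $B$. As $\mathbf v^\top\mathbf x_i>0$, we have, with $C=2\exp(B)$,

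$$C^{-1}\exp(-\mathbf v^\top\mathbf x_i)\le r_i\le C\exp(-\mathbf v^\top\mathbf x_i), \tag{14}$$

and hence

$$C^{-1}\exp(-m)\le R\le nC\exp(-m). \tag{15}$$

Put $\delta_i=\mathbf v^\top\mathbf x_i-m\ge0$. These bounds give $0\le r_i\delta_i\le C^2R\,\delta_i\exp(-\delta_i)\le C^2R$. Since $\dot A=2mR+2\sum_ir_i\delta_i$, we obtain, with $K=nC^2$,

$$2mR\le\dot A\le2(m+K)R. \tag{16}$$

*Step 2: the monotone quantity.* Let $N=\sqrt{A+K/\gamma}$ and $b_j=\mathbf e^\top\mathbf w_j$, so that $|b_j|\le a_j\le N$. By eqs. (12) and (16),

$$0\le\frac{\dot N}N=\frac{\dot A}{2N^2}\le\frac{(\gamma A+K)R}{N^2}=\gamma R.$$

By eqs. (9) and (13), $\dot b_j\ge\gamma R\,a_j\ge a_j\dot N/N$. Therefore

$$\frac d{dt}\,\frac{b_j}N\ \ge\ \frac{a_j-b_j}N\cdot\frac{\dot N}N\ \ge\ 0. \tag{17}$$

As $b_j/N$ lies in $[-1,1]$, it converges to some $\beta_j$.

*Step 3: the limit.* Summing eq. (17) over $j$ and integrating gives

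$$\int_T^\infty\Big(\sum_j\frac{a_j-b_j}N\Big)\frac{\dot N}N\,dt\le2p.$$

On the other hand, $\int_T^\infty\dot N/N\,dt=\infty$ because $N\to\infty$. So the sum in brackets tends to zero along some sequence of times tending to infinity. Its terms are nonnegative, so along this sequence $a_j/N\to\beta_j$ for every $j$. It follows that $\beta_j\ge0$ and $\sum_j\beta_j^2=\lim A/N^2=1$.

Now let $t\to\infty$ without restriction. Then

$$\Big\|\frac{\mathbf W_+}N-\boldsymbol\beta\mathbf e^\top\Big\|_F^2=\frac A{N^2}-2\sum_j\beta_j\frac{b_j}N+1\ \to\ 1-2+1=0.$$

Since $N/\|\mathbf W_+\|_F\to1$, the lemma follows. $\square$

**Lemma 3.** *If $\mathcal J_+\ne\emptyset$, then $\|\mathbf W_+\|_F^2/\log t\to1/\gamma$.*

*Proof.* We keep the notation of the previous proof. By Lemma 2 and balance, $\mathbf v/A\to\sum_j\beta_j^2\mathbf e=\mathbf e$. So $m/A\to\min_i\mathbf e^\top\mathbf x_i$, which equals $\gamma$ by eq. (9). Eqs. (15) and (16) then give

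$$\log\dot A=-m+\log m+O(1)=-(\gamma+o(1))A.$$

Fix $\epsilon\in(0,\gamma)$. The derivative of $\exp((\gamma\pm\epsilon)A)$ is thus $(\gamma\pm\epsilon)\exp((\pm\epsilon+o(1))A)$. As $A\to\infty$, for almost all sufficiently large $t$ we have

$$\frac d{dt}\exp\big((\gamma-\epsilon)A\big)\le1\le\frac d{dt}\exp\big((\gamma+\epsilon)A\big).$$

Integrating and taking logarithms yields $(\gamma-\epsilon)A\le\log t+o(1)$ and $(\gamma+\epsilon)A\ge\log t-o(1)$. Since $\epsilon$ was arbitrary, $A/\log t\to1/\gamma$. $\square$
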